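\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in,a4paper]{geometry}
\usepackage{mathtools,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Kk}{\mathcal{K}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Bb}{\mathcal{B}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\dd}[1]{\frac{\mathrm{d}}{\mathrm{d}#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bW}{\boldsymbol{W}_{\!2}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{Critical diffusion for the gradient flow\\ of entropic optimal transport}
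\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carlier, Chizat and Laborde showed that a system of $N$ diffusing species, coupled through their Schr\"odinger potentials, is well posed for all diffusivities $\alpha_1,\dots,\alpha_N$, and that it converges exponentially to equilibrium when these all equal $1$. We ask how much diffusion is needed. For positive diffusivities, we prove that exponential convergence to a unique equilibrium holds for every smooth cost on the torus if and only if $\sum_i(1-\alpha_i)_+\le1$. We then find the dynamics as the regularization vanishes, for the periodic version of the quadratic cost, $0<\alpha_i<1$, and arbitrary initial data of finite entropy. The species first merge at their Wasserstein barycenter. If the inequality is strict, their common density then follows the heat equation. At the threshold, attraction and diffusion cancel, and on a longer time scale the density follows the fourth-order Derrida--Lebowitz--Speer--Spohn equation.
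\end{abstract}

{\small
\noindent\textbf{\textit{Keywords---}} Schr\"odinger map, multi-species systems, Wasserstein barycenter, DLSS equation.\\
\textbf{\textit{MSC Classification---}} 49Q22, 35B25, 35B40, 35K35.\par}

\section{Introduction}

This paper is about the competition between diffusion and the attraction created by entropic optimal transport. We locate the point where the two balance and describe the evolution there. We begin with two species, where the statements are simplest.

Let $\TT=\RR^d/\mathbb Z^d$, $d\ge1$, and let $c$ be a smooth function on $\TT^2$. The entropic transport cost between $\mu_1,\mu_2\in\Pp(\TT)$ is
\[
E(\mu_1,\mu_2)=\min_{\gamma\in\Pi(\mu_1,\mu_2)}\int c\d\gamma+H(\gamma|\mu_1\otimes\mu_2),
\]
where $\Pi(\mu_1,\mu_2)$ is the set of couplings and $H(\cdot|\cdot)$ is the relative entropy. We write $H(\mu)$ for the entropy relative to the Lebesgue measure.

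\subsection{Diffusing species coupled by the Schr\"odinger map}

The first variation of $E$ at $\bmu=(\mu_1,\mu_2)$ is the pair of Schr\"odinger potentials $S(\bmu)=(S_1(\bmu),S_2(\bmu))$. Carlier, Chizat and Laborde~\cite{CCL} proved that $S$ is Lipschitz for the Wasserstein distance. They deduced that, for all diffusivities $\alpha_i\ge0$, the system
\begin{equation}\label{eq:flow}
\partial_t\mu_i=\alpha_i\Delta\mu_i+\nabla\cdot(\mu_i\nabla S_i(\bmu))
\end{equation}
is well posed. It is the Wasserstein gradient flow of
\begin{equation}\label{eq:F}
F(\bmu)=E(\bmu)+\sum_i\alpha_iH(\mu_i).
\end{equation}
They also proved exponential convergence to equilibrium when every $\alpha_i$ equals $1$ \cite[Prop.~4.5]{CCL}. For these values, $F$ is the entropy of the optimal plan relative to $e^{-c}$, and the log-Sobolev inequality of $e^{-c}$ gives the result. For other values this structure is lost, and $E$ alone is not convex. How far can the diffusion be lowered, and what does the system do at the limit?

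\subsection{Main results for two species}

Let $P_s=e^{s\Delta}$ be the heat semigroup on $\TT$ and $p_s$ its kernel. The periodic version of the quadratic cost $|x_1-x_2|^2/(8\eps)$ is
\[
c_\eps(x_1,x_2)=-\log p_{2\eps}(x_1-x_2),
\]
and $\eps$ plays the role of the regularization parameter. Our first result says that exactly half of the diffusion can be removed.

\begin{theorem}\label{thm:intro1}
Let $\alpha_1,\alpha_2>0$. If $\alpha_1+\alpha_2\ge1$, then for every smooth cost, \eqref{eq:flow} has a unique stationary solution, and every solution with finite initial entropies converges to it exponentially fast. If $\alpha_1+\alpha_2<1$ and $c=c_\eps$ with $\eps$ small, then $F$ has infinitely many minimizers.
\end{theorem}

Our second result is that, at the threshold, this second-order system turns into a fourth-order equation as $\eps\to0$.

\begin{theorem}\label{thm:intro2}
Let $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2=1$, and let $\mu_1^0,\mu_2^0$ have finite entropy. Let $\bmu^t$ solve \eqref{eq:flow} with $c=c_\eps$. Then, for every $\tau>0$, both $\mu_1^{\tau/\eps}$ and $\mu_2^{\tau/\eps}$ converge in $L^1(\TT)$, as $\eps\to0$, to $\rho(\tau)$. Here $\rho$ is the weak solution of
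\begin{equation}\label{eq:DLSS}
\partial_\tau\rho=-2\alpha_1\alpha_2\,\nabla^2:(\rho\nabla^2\log\rho)
\end{equation}
that starts from the midpoint of the Wasserstein geodesic between $\mu_1^0$ and $\mu_2^0$.
\end{theorem}

Eq.~\eqref{eq:DLSS} is the Derrida--Lebowitz--Speer--Spohn (DLSS) equation~\cite{DLSS}, also known as the quantum drift-diffusion equation. The initial data need not be smooth, positive or close to each other, and the dimension is arbitrary. Both results are special cases of Thms.~\ref{thm:threshold} and~\ref{thm:limit}, which treat $N$ species and the whole crossover between \eqref{eq:DLSS} and the heat equation.

\subsection{Discussion of prior work}

Exponential convergence for the gradient flow of a convex functional plus entropy was proved in~\cite{Chizat,NWS} by comparing the solution with an auxiliary Gibbs measure, an idea that we borrow. Apart from~\cite{CCL}, the work closest to Thm.~\ref{thm:intro1} is that of Chizat, Colombo and Fern\'andez-Real~\cite{CCF}, who only assume that the sum is convex. For one species on the torus, they obtain an exponential rate when the diffusivity exceeds the least value that makes the energy convex, and the rate $O(1/t)$ at that value \cite[Thm.~1.5]{CCF}. For \eqref{eq:flow}, we identify the sharp cost-independent threshold and show that the rate is exponential at the threshold too.

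At the level of energies, it is known that the Fisher information is the first correction in the small-noise expansion of the entropic cost; see Conforti and Tamanini~\cite{CT}. An approximate Fisher information is proposed as a regularizer in \cite[Sec.~5.2]{CCF}. Since the DLSS equation is the Wasserstein gradient flow of the Fisher information~\cite{GST}, the expansion makes \eqref{eq:DLSS} plausible. It does not imply the convergence of the flows. The Fisher information is not displacement semi-convex, the constants of~\cite{CCL} blow up as $\eps\to0$, and for distinct initial data the energy exceeds the scale of the expansion by a factor of order $\eps^{-2}$.

At the level of dynamics, entropic self-transport has been related to the heat equation in~\cite{SABP,AHMP}. The DLSS equation has recently been derived from a chemical reaction network in dimension one~\cite{MSSt}, and from minimizing movements for a diffusive transport distance~\cite{BBV}. We know of no earlier result on the limit $\eps\to0$ of \eqref{eq:flow} with fixed diffusivities. Our proof uses the calculus of entropic interpolations~\cite{CGP,Leonard,Conforti}. The new point is that, on a star of $N$ interpolations, the boundary terms at the center add up to a multiple of the distance to the threshold. This gives exact identities for the flow at fixed $\eps$.

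Weak solutions of the DLSS equation were constructed in~\cite{GST,JM}. Their uniqueness theory rests on a monotonicity property of the equation for $\sqrt\rho$, due to J\"ungel and Pinnau~\cite{JP} and developed by Fischer~\cite{Fischer} and by Matthes, Savar\'e and Schlichting~\cite{MSS}. We need uniqueness only as a tool, and we prove the version we need from the same property.

Section~\ref{sec:multi} states the results for $N$ species and Section~\ref{sec:proofs} proves them. Section~\ref{sec:appl} gives two consequences.

\section{The multi-species case}\label{sec:multi}

\paragraph{Notation}
Let $N\ge2$. For $\bmu,\bnu\in\Pp(\TT)^N$, set $\bW(\bmu,\bnu)^2=\sum_iW_2(\mu_i,\nu_i)^2$. We identify measures with their densities, so that $1$ is the uniform measure and $H\ge0$. Integrals with no indicated domain are in space. For a matrix field $T$, we write $\nabla^2:T=\sum_{k,l}\partial_{kl}T_{kl}$. We set
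\[
I(\rho)=4\int|\nabla\sqrt\rho|^2,\qquad I_2(\rho)=\int\rho\,|\nabla^2\log\rho|^2,\qquad
\Sigma(\rho)=\nabla^2\rho-4\nabla\sqrt\rho\otimes\nabla\sqrt\rho .
\]
If $\rho$ is smooth and positive, then $\Sigma(\rho)=\rho\nabla^2\log\rho$.

We use two standard facts about a weakly convergent sequence $\rho_n\rightharpoonup\rho$ in $\Pp(\TT)$.
\begin{itemize}
\item[(C1)] If $I(\rho_n)$ is bounded, then $\rho_n\to\rho$ in $L^1$ and $H(\rho_n)\to H(\rho)<\infty$. This follows from Rellich's theorem applied to $\sqrt{\rho_n}$.
\item[(C2)] If $H(\rho_n)\to H(\rho)<\infty$, then $\rho_n\to\rho$ in $L^1$. Indeed, $H$ is lower semicontinuous, and Pinsker's inequality gives $\frac14\|\rho_n-\rho\|_{L^1}^2\le H(\rho_n)+H(\rho)-2H(\frac{\rho_n+\rho}2)$.
\end{itemize}

\subsection{The Schr\"odinger map and its flow}

For $c\in\Cc^\infty(\TT^N)$, let $E(\bmu)$ be the minimum of $\int c\d\gamma+H(\gamma|\otimes_i\mu_i)$ over the plans $\gamma\in\Pi(\bmu)$ with marginals $\mu_1,\dots,\mu_N$. The potentials $S_i=S_i(\bmu)$ are determined, up to constants with sum zero, by
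\begin{equation}\label{eq:schrodinger}
\int e^{\sum_jS_j(x_j)-c(x)}\prod_{j\ne i}\mathrm d\mu_j(x_j)=1\qquad\text{for all $i$ and all }x_i\in\TT.
\end{equation}
The optimal plan is $\gamma(\bmu)=e^{\sum_jS_j-c}\otimes_j\mu_j$, and $E(\bmu)=\sum_i\int S_i\d\mu_i$. We need the following results of~\cite{CCL}.

\begin{proposition}[{\cite[Prop.~2.2, Thm.~2.3, Thm.~4.1, Prop.~4.2]{CCL}}]\label{prop:CCL}
For every $k$, the map $\bmu\mapsto\nabla S_i(\bmu)$ is bounded and $\bW$-Lipschitz with values in $\Cc^k$. Moreover, with $C$ depending only on $d$, $N$ and $\|c\|_{\Cc^2}$,
\begin{gather}
\|\nabla S_i(\bmu)\|_\infty\le C,\qquad \|\nabla S_i(\bmu)-\nabla S_i(\bnu)\|_\infty\le C\,\bW(\bmu,\bnu),\label{eq:lip}\\
\Big|E(\bnu)-E(\bmu)-\sum_i\int S_i(\bmu)\d(\nu_i-\mu_i)\Big|\le C\,\bW(\bmu,\bnu)^2.\label{eq:taylor}
\end{gather}
\end{proposition}

These results are stated in~\cite{CCL} on compact convex sets. To apply them on $\TT$, lift an optimal plan between $\mu_i$ and $\nu_i$ to a plan on $[-1,2]^d\times[-1,2]^d$ with the same quadratic cost. The potentials of the lifted measures are periodic by \eqref{eq:schrodinger}. The form \eqref{eq:taylor} of the expansion follows from Taylor's formula for $S_i(\bmu)$, whose Hessian is bounded by differentiating \eqref{eq:schrodinger} twice.

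From now on, \eqref{eq:flow} and \eqref{eq:F} refer to $N$ species, all $\alpha_i$ are positive, and \emph{initial data have finite entropies}. For smooth positive densities, set
\[
\Kk(\bmu)=\sum_i\int|\nabla(S_i(\bmu)+\alpha_i\log\mu_i)|^2\d\mu_i .
\]

\begin{proposition}\label{prop:flow}
System \eqref{eq:flow} has a unique weakly continuous solution $\bmu^t$ starting from $\bmu^0$. For $t>0$ it is positive, and of class $\Cc^1$ in time with values in every $\Cc^k$. The functions $H(\mu_i^t)$ and $F(\bmu^t)$ are continuous on $[0,\infty)$, and
\begin{equation}\label{eq:EDI}
\dd tF(\bmu^t)=-\Kk(\bmu^t),\qquad \bW(\bmu^{t_1},\bmu^{t_2})\le\int_{t_1}^{t_2}\sqrt{\Kk(\bmu^t)}\d t .
\end{equation}
\end{proposition}

\begin{proof}
The drift is Lipschitz in $x$ and in $\bmu$, so the usual fixed point argument for McKean--Vlasov equations~\cite{Sznitman} gives existence and uniqueness. Each $\mu_i$ then solves a linear Fokker--Planck equation whose drift is continuous in time with values in every $\Cc^k$. This gives regularity, positivity, and $H(\mu_i^t)\le H(\mu_i^0)+t\sup_{\bmu}\|\Delta S_i(\bmu)\|_\infty$. Continuity at $t=0$ follows by lower semicontinuity. The second part of \eqref{eq:EDI} is the Benamou--Brenier bound. Together with \eqref{eq:taylor}, it gives $\dd tE=\sum_i\int S_i\,\partial_t\mu_i$, and hence the first part.
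\end{proof}

\subsection{Main results: the threshold and the vanishing regularization limit}

Set
\[
\theta_i=1-\alpha_i,\qquad\Theta=\sum_{i=1}^N\max(\theta_i,0).
\]

\begin{theorem}\label{thm:threshold}
Let $\alpha_1,\dots,\alpha_N>0$.
\begin{itemize}
\item[(i)] If $\Theta\le1$, then for every smooth cost $F$ has a unique minimizer $\bmu^*$, which is the only stationary solution of \eqref{eq:flow}. There are $\kappa,C>0$, depending only on $d$, $N$, $(\alpha_i)$ and $\|c\|_{\Cc^2}$, such that every solution satisfies
\begin{equation}\label{eq:exp}
\frac1C\max_i\|\mu_i^t-\mu_i^*\|_{L^1}^2\le F(\bmu^t)-F(\bmu^*)\le e^{-\kappa t}\big(F(\bmu^0)-F(\bmu^*)\big).
\end{equation}
\item[(ii)] If $\Theta>1$, there is a smooth cost for which $F$ has infinitely many minimizers, all of them stationary solutions.
\end{itemize}
\end{theorem}

For equal diffusivities, the threshold is thus $\alpha=1-1/N$. We now take the cost
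\begin{equation}\label{eq:cost}
c_\eps(x)=-\log\int_\TT\prod_{i=1}^Np_\eps(x_i-z)\d z .
\end{equation}
On $\RR^d$, this formula gives $\frac1{4\eps}\min_z\sum_i|x_i-z|^2$ up to a constant. Let
\begin{equation}\label{eq:bary}
L^2=\min_{m\in\Pp(\TT)}\sum_{i=1}^NW_2(\mu_i^0,m)^2 .
\end{equation}
Since the $\mu_i^0$ are absolutely continuous, this problem has a unique minimizer $\bar\mu$, the \emph{Wasserstein barycenter} of the initial data~\cite{AC,KP}. The limit equation will be
\begin{equation}\label{eq:QDD}
\partial_\tau\rho=\kappa_2\Delta\rho-\kappa_4\nabla^2:\Sigma(\rho),\qquad\kappa_2,\kappa_4\ge0.
\end{equation}

\begin{definition}\label{def:weak}
A \emph{weak solution} of \eqref{eq:QDD} is a weakly continuous curve $\rho:[0,\infty)\to\Pp(\TT)$ that solves it in the sense of distributions on $(0,\infty)\times\TT$. If $\kappa_4>0$, we require in addition that $\sqrt\rho\in L^2((0,T);H^2(\TT))$ for all $T>0$.
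\end{definition}

A weak solution is determined by its initial value (Lem.~\ref{lem:unique}).

\begin{theorem}\label{thm:limit}
Fix $\bmu^0$ with finite entropies. For $\eps>0$, let $\bmu^t$ solve \eqref{eq:flow} with cost $c_\eps$ and with diffusivities $\alpha_i$ that may depend on $\eps$. Assume that $\delta\coloneqq1-\Theta\ge0$, set $\sigma=\eps+\delta$, and assume that, as $\eps\to0$,
\[
\alpha_i\to\bar\alpha_i\in(0,1),\qquad\eps/\sigma\to\lambda\in[0,1].
\]
Then \eqref{eq:QDD} with
\[
\kappa_2=\frac{1-\lambda}N,\qquad\kappa_4=\frac{2\lambda}N\sum_{i=1}^N\bar\alpha_i(1-\bar\alpha_i)
\]
has a unique weak solution with $\rho(0)=\bar\mu$, and for every $i$ and $\tau_0>0$,
\[
\lim_{\eps\to0}\ \sup_{\tau\ge\tau_0}W_2\big(\mu_i^{\tau/\sigma},\rho(\tau)\big)=0 .
\]
If $\lambda>0$, the same holds with the $L^1$ distance in place of $W_2$.
\end{theorem}

Some comments are in order.
\begin{itemize}
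\item For fixed diffusivities with $\Theta<1$, we have $\lambda=0$. In the original time variable, the limit is the heat equation with diffusivity $(1-\Theta)/N$.
\item For $\Theta=1$, we have $\lambda=1$. The limit is the DLSS equation, on the time scale $1/\eps$. Both terms of \eqref{eq:QDD} are present when $1-\Theta$ is of order $\eps$.
\item The barycenter has equal weights, whatever the diffusivities. Because of the jump from $\mu_i^0$ to $\bar\mu$, one cannot take $\tau_0=0$ in general.
\item We obtain no rate in $\eps$, and we do not describe the limiting dynamics when $\Theta>1$.
\end{itemize}

\section{Proofs}\label{sec:proofs}

Sections~\ref{sec:convex} and~\ref{sec:proof1} prove Thm.~\ref{thm:threshold}. There, $C$ denotes constants that depend only on $d$, $N$, $(\alpha_i)$ and $\|c\|_{\Cc^2}$. Such constants degenerate for $c=c_\eps$, and the proof of Thm.~\ref{thm:limit} uses different estimates.

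\subsection{Strong convexity up to the threshold}\label{sec:convex}

The condition $\Theta\le1$ is the one under which H\"older's inequality holds with exponents $1/\theta_i$. An entropic plan dominates a multiple of the product of its marginals, and this makes the inequality quantitatively strict.

\begin{lemma}\label{lem:convex}
Assume $\Theta\le1$. Let $\bmu$ have smooth positive densities and let $\bnu$ have finite entropies. Then
\[
\Bb\coloneqq F(\bnu)-F(\bmu)-\sum_i\int\big(S_i(\bmu)+\alpha_i\log\mu_i\big)\d(\nu_i-\mu_i)\ \ge\ \frac1C\max_i\|\nu_i-\mu_i\|_{L^1}^2 .
\]
\end{lemma}

\begin{proof}
Let $\gamma=\gamma(\bmu)$ and $\gamma'=\gamma(\bnu)$. The formula for $\gamma(\bmu)$ gives
\[
H(\gamma'|\gamma)=E(\bnu)-E(\bmu)-\sum_i\int S_i(\bmu)\d(\nu_i-\mu_i)+\sum_iH(\nu_i|\mu_i),
\]
so that $\Bb=H(\gamma'|\gamma)-\sum_i\theta_iH(\nu_i|\mu_i)$. Let $U=\{i:\theta_i>0\}$, $h_i=\nu_i/\mu_i$ and $h(x)=\prod_{i\in U}h_i(x_i)^{\theta_i}$. Drop the terms with $i\notin U$ and use $a\log(a/b)\ge(\sqrt a-\sqrt b)^2+a-b$. This gives
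\begin{equation}\label{eq:B}
\Bb\ge\int\log\frac{\gamma'}{h\gamma}\d\gamma'\ge\big\|\sqrt{\gamma'}-\sqrt{h\gamma}\big\|_{L^2}^2+1-\int h\d\gamma .
\end{equation}
As $\Theta\le1$, the function $h$ is a weighted geometric mean of $1$ and the $h_i$, $i\in U$. Hence
\begin{equation}\label{eq:means}
h\le1+\sum_{i\in U}\theta_i(h_i-1),\qquad(\sqrt h-1)^2\le\sum_{i\in U}(\sqrt{h_i}-1)^2 .
\end{equation}
In particular, $h$ has integral at most $1$ under every plan in $\Pi(\bmu)$. So \eqref{eq:B} gives $\|\sqrt{\gamma'}-\sqrt{h\gamma}\|_{L^2}^2\le\Bb$.

By \eqref{eq:lip}, the function $\sum_jS_j-c$ has oscillation at most $C$. We can therefore write $\gamma=\eta\otimes_i\mu_i+(1-\eta)\tilde\gamma$ with $\eta=1/C\in(0,1)$ and $\tilde\gamma\in\Pi(\bmu)$. Each $\int h_i^{\theta_i}\d\mu_i$, $i\in U$, is at most $1$. Thus, for $j\in U$,
\[
\Bb\ge1-\int h\d\gamma\ge\eta\Big(1-\int h_j^{\theta_j}\d\mu_j\Big)\ge\frac1C\int(\sqrt{h_j}-1)^2\d\mu_j .
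\]
In the last step we used $1+\theta(r-1)-r^\theta\ge(\sqrt r-1)^2/C_\theta$, valid for $r\ge0$ and $\theta\in(0,1)$. The second part of \eqref{eq:means} now gives $\|\sqrt{h\gamma}-\sqrt\gamma\|_{L^2}^2\le C\Bb$. We conclude with
\[
\|\nu_i-\mu_i\|_{L^1}\le\|\gamma'-\gamma\|_{L^1}\le2\|\sqrt{\gamma'}-\sqrt\gamma\|_{L^2}\le C\sqrt\Bb.\qedhere
\]
\end{proof}

\subsection{Proof of Thm.~\ref{thm:threshold}}\label{sec:proof1}

Minimizers of $F$ exist by compactness and lower semicontinuity. They are stationary by \eqref{eq:EDI}.

\emph{Part (i).} By Prop.~\ref{prop:flow}, a stationary solution $\bmu^*$ is smooth and positive and satisfies $\Kk(\bmu^*)=0$. The functions $S_i(\bmu^*)+\alpha_i\log\mu_i^*$ are then constant. Lem.~\ref{lem:convex} shows that $\bmu^*$ is the unique minimizer, and gives the first inequality in \eqref{eq:exp}. By \eqref{eq:EDI}, it remains to prove that
\begin{equation}\label{eq:PL}
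F(\bmu)-F(\bmu^*)\le C\,\Kk(\bmu)
\end{equation}
for all smooth positive $\bmu$.

Let $\hat\mu_i$ be the probability density proportional to $e^{-S_i(\bmu)/\alpha_i}$. By \eqref{eq:lip} and the Holley--Stroock criterion~\cite{HS}, it satisfies a log-Sobolev inequality, and hence a Talagrand inequality~\cite{OV}, uniformly in $\bmu$. Therefore
\begin{equation}\label{eq:LSI}
\bW(\bmu,\hat\bmu)^2+\sum_iH(\mu_i|\hat\mu_i)\le C\,\Kk(\bmu).
\end{equation}
By the definition of $\hat\bmu$,
\[
F(\bmu)-F(\hat\bmu)=\sum_i\alpha_iH(\mu_i|\hat\mu_i)-\Big[E(\hat\bmu)-E(\bmu)-\sum_i\int S_i(\bmu)\d(\hat\mu_i-\mu_i)\Big].
\]
This is at most $C\Kk(\bmu)$, by \eqref{eq:taylor} and \eqref{eq:LSI}.

Next, $S_i(\hat\bmu)+\alpha_i\log\hat\mu_i$ equals $S_i(\hat\bmu)-S_i(\bmu)$ up to a constant, so its oscillation is at most $C\bW(\bmu,\hat\bmu)$. Apply Lem.~\ref{lem:convex} to the pair $(\hat\bmu,\bmu^*)$, and set $r=\max_i\|\hat\mu_i-\mu_i^*\|_{L^1}$. Then
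\[
F(\hat\bmu)-F(\bmu^*)\le C\,\bW(\bmu,\hat\bmu)\,r-r^2/C\le C'\,\bW(\bmu,\hat\bmu)^2\le C''\,\Kk(\bmu).
\]
Adding the two bounds proves \eqref{eq:PL}.

\emph{Part (ii).} Let $c$ be the cost \eqref{eq:cost} with the product restricted to $U=\{i:\theta_i>0\}$. Then $e^{-c}$ is a probability density on $\TT^N$ with uniform marginals. For $\bmu$ with finite entropies,
\[
F(\bmu)=\min_{\gamma\in\Pi(\bmu)}H(\gamma|e^{-c})-\sum_i\theta_iH(\mu_i),
\]
so $F(1,\dots,1)=0$. Fix a smooth density $m\ne1$ and let $\gamma(x)=\int m(z)\prod_{i\in U}p_\eps(x_i-z)\d z$. Its marginals are $P_\eps m$ for $i\in U$ and $1$ otherwise. The measures $\gamma$ and $e^{-c}$ are the images of $m$ and $1$ under the same Markov kernel, so $H(\gamma|e^{-c})\le H(m)$. Hence
\[
\min F\le H(m)-\Theta H(P_\eps m),
\]
which is negative for small $\eps$. A minimizer is therefore not uniform. Its simultaneous translates are minimizers too, and they form a connected set with more than one point.\qed

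\subsection{Identities on a star of entropic interpolations}\label{sec:star}

Until the end of Section~\ref{sec:proof2}, we work under the assumptions of Thm.~\ref{thm:limit}, with $\eps$ small. In particular, $\alpha_i$ and $\theta_i$ are bounded away from zero, $\delta=1-\sum_i\theta_i$ and $\sigma\le2$. \emph{Constants $C$ are now independent of $\eps$ and of time}, and may depend on $\bmu^0$.

Fix $t>0$ and write $\bmu=\bmu^t$. For $s\in[0,\eps]$, define the smooth positive functions
\[
f_i(s)=P_s\big(e^{S_i(\bmu)}\mu_i\big),\qquad g_i(s)=P_{\eps-s}\Big(\prod_{j\ne i}f_j(\eps)\Big),\qquad\rho_i=f_ig_i .
\]
For the cost \eqref{eq:cost}, Eq.~\eqref{eq:schrodinger} says that $g_i(0)=e^{-S_i(\bmu)}$. Thus
\[
\rho_i(0)=\mu_i,\qquad\rho_i(\eps)=m\coloneqq\prod_jf_j(\eps),
\]
and the $N$ curves $\rho_i$ join the species to a common center $m$. Set
\[
w_i=\alpha_i\log f_i-\theta_i\log g_i=\log f_i-\theta_i\log\rho_i .
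\]
The proof rests on the boundary values of these functions:
\begin{equation}\label{eq:boundary}
w_i(0)=S_i(\bmu)+\alpha_i\log\mu_i,\qquad\sum_iw_i(\eps)=\delta\log m .
\end{equation}
Finally, let
\begin{gather*}
a_i=\nabla\log f_i,\qquad b_i=\nabla\log g_i,\qquad\ell_i=\nabla\log\rho_i=a_i+b_i,\\
v_i=\nabla w_i=\alpha_ia_i-\theta_ib_i,\qquad K_i(s)=\int|v_i|^2\rho_i .
\end{gather*}
Then $\Kk=\sum_iK_i(0)$, and \eqref{eq:flow} reads $\partial_t\mu_i=\nabla\cdot(\rho_iv_i)|_{s=0}$. Since $\alpha_i+\theta_i=1$, any two vectors or matrices $a,b$ satisfy
\begin{equation}\label{eq:squares}
\alpha_i|a|^2+\theta_i|b|^2=\alpha_i\theta_i|a+b|^2+|\alpha_ia-\theta_ib|^2 .
\end{equation}

\begin{lemma}\label{lem:identities}
Let $\Dd=-\dd t\sum_iH(\mu_i^t)$. For every $t>0$,
\begin{align}
F&=\delta H(m)+\sum_i\int_0^\eps\!\!\int\big(\alpha_i|a_i|^2+\theta_i|b_i|^2\big)\rho_i\d s,\label{eq:idF}\\
\Dd&=\delta I(m)+2\sum_i\int_0^\eps\!\!\int\big(\alpha_i|\nabla a_i|^2+\theta_i|\nabla b_i|^2\big)\rho_i\d s,\label{eq:idD}\\
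\partial_t\sum_i\mu_i&=\delta\Delta m-\sum_i\int_0^\eps\nabla^2:\big(2\alpha_i\theta_i\Sigma(\rho_i)+R_i\big)\d s,\label{eq:idPDE}
\end{align}
where $R_i=(\alpha_i-\theta_i)\big(\nabla(\rho_iv_i)-2\rho_iv_i\otimes\ell_i\big)+2\rho_iv_i\otimes v_i$.
\end{lemma}

\begin{proof}
We drop the index $i$ when working on one curve. From $\partial_sf=\Delta f$ and $\partial_sg=-\Delta g$, we get
\begin{equation}\label{eq:continuity}
\partial_s\rho=\nabla\cdot(\rho(a-b)).
\end{equation}
Let $\xi(s,x)$ be smooth. Since $\int(\Delta\xi+(a+b)\cdot\nabla\xi)\rho=0$,
\[
\dd s\int\xi\rho=\int(\partial_s\xi-\Delta\xi-2a\cdot\nabla\xi)\rho=\int(\partial_s\xi+\Delta\xi+2b\cdot\nabla\xi)\rho .
\]
We have $\partial_s\log f=\Delta\log f+|a|^2$ and $\partial_s\log g=-\Delta\log g-|b|^2$. Apply the first expression to $\xi=\log f$ and $\xi=|a|^2$, and the second to $\xi=\log g$ and $\xi=|b|^2$. With $A=\int|a|^2\rho$ and $B=\int|b|^2\rho$, we recover the formulas of~\cite{Leonard}:
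\begin{equation}\label{eq:leonard}
\begin{aligned}
\dd s\int\rho\log f&=-A,&\qquad A'&=-2\int|\nabla a|^2\rho,\\
\dd s\int\rho\log g&=B,& B'&=2\int|\nabla b|^2\rho .
\end{aligned}
\end{equation}
Moreover, $\int(a\cdot b)\rho=\int\nabla f\cdot\nabla g$ does not depend on $s$.

By \eqref{eq:boundary}, the quantity $\sum_i\int w_i\rho_i$ equals $F$ at $s=0$ and $\delta H(m)$ at $s=\eps$. Its derivative is $-\sum_i(\alpha_iA_i+\theta_iB_i)$, which proves \eqref{eq:idF}.

Likewise, $\sum_i\int(v_i\cdot\ell_i)\rho_i$ equals $\Dd$ at $s=0$ and $\delta I(m)$ at $s=\eps$. Its derivative is $\sum_i(\alpha_iA_i'-\theta_iB_i')$, which proves \eqref{eq:idD}.

For \eqref{eq:idPDE}, we take divergences of matrices in the second index and compute
\begin{align*}
\partial_s(g\nabla f)&=\nabla\cdot(g\nabla^2f-\nabla f\otimes\nabla g)=\nabla\cdot\big(\rho\nabla a+\rho\,a\otimes(a-b)\big),\\
-\partial_s(f\nabla g)&=\nabla\cdot(f\nabla^2g-\nabla g\otimes\nabla f)=\nabla\cdot\big(\rho\nabla b-\rho\,b\otimes(a-b)\big).
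\end{align*}
As $\rho v=\alpha g\nabla f-\theta f\nabla g$, this gives
\[
\partial_s(\rho v)=\nabla\cdot\big(\rho\nabla(\alpha a+\theta b)+\rho\,v\otimes(a-b)\big).
\]
Now substitute
\[
\alpha a+\theta b=2\alpha\theta\ell+(\alpha-\theta)v,\qquad a-b=2v-(\alpha-\theta)\ell,\qquad\rho\nabla v=\nabla(\rho v)-\rho v\otimes\ell .
\]
We obtain $\partial_s(\rho v)=\nabla\cdot(2\alpha\theta\Sigma(\rho)+R)$. Integrate in $s$, sum over $i$ and take the divergence. Since $\sum_i\rho_iv_i=\delta\nabla m$ at $s=\eps$, the result is \eqref{eq:idPDE}.
\end{proof}

In particular, $F\ge0$, and the total entropy is a second Lyapunov functional. Unlike $F$, it is bounded independently of $\eps$ at $t=0$:
\begin{equation}\label{eq:intD}
\Dd\ge0,\qquad\int_0^\infty\Dd\d t\le\sum_iH(\mu_i^0)\le C.
\end{equation}

\begin{lemma}\label{lem:bounds}
For all $t>0$, $s\in[0,\eps]$ and $i$,
\begin{gather}
\frac1\eps W_2(\rho_i(s),m)^2+|H(\rho_i(s))-H(\mu_i)|+\int_0^\eps I(\rho_i)\d s'+\sigma W_2(m,1)^2\le CF,\label{eq:byF}\\
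\int_0^\eps I_2(\rho_i)\d s'\le C\Dd,\qquad\sum_jK_j(s)\le\Kk+\Dd,\label{eq:byD}\\
F\le\eps\Kk+\eps\Dd+C\sqrt{\sigma\Dd}.\label{eq:key}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{eq:continuity} and \eqref{eq:leonard}, each of the first three terms in \eqref{eq:byF} is at most $2\int_0^\eps(A_i+B_i)\d s'$. This is at most $CF$ by \eqref{eq:idF}. For the fourth, use the Talagrand and log-Sobolev inequalities on $\TT$. They give $\delta W_2(m,1)^2\le C\delta H(m)\le CF$ and
\[
\eps W_2(m,1)^2\le C\int_0^\eps\big(W_2(m,\rho_1)^2+I(\rho_1)\big)\d s'\le C'F.
\]

The first bound in \eqref{eq:byD} follows from \eqref{eq:idD} and \eqref{eq:squares}. For the second, note that $K_j'=\alpha_j^2A_j'+\theta_j^2B_j'\le\theta_jB_j'$, and integrate in $s$.

Finally, \eqref{eq:idF} and \eqref{eq:squares} give
\[
F=\sum_i\int_0^\eps K_i\d s+\sum_i\alpha_i\theta_i\int_0^\eps I(\rho_i)\d s+\delta H(m).
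\]
The first term is at most $\eps(\Kk+\Dd)$. The second is at most $C\sqrt{\eps\Dd}$, because
\begin{equation}\label{eq:II2}
I(\rho)=-\int\rho\,\Delta\log\rho\le\sqrt{d\,I_2(\rho)} .
\end{equation}
The HWI inequality~\cite{OV} on the flat torus gives $H(m)\le W_2(m,1)\sqrt{I(m)}\le C\sqrt{I(m)}$. So the third term is at most $C\sqrt{\delta\Dd}$.
\end{proof}

\subsection{The initial layer}

The distance from $\bmu^0$ to the diagonal $\{(m,\dots,m):m\in\Pp(\TT)\}$ is the number $L$ of \eqref{eq:bary}. We show that the flow reaches the diagonal along a path of length at most $L+o(1)$, which forces it to arrive at the barycenter. For this, it matters that the coefficient of $\Kk$ in \eqref{eq:key} is exactly $\eps$. We write $F(t)=F(\bmu^t)$.

\begin{lemma}\label{lem:initial}
$\limsup_{\eps\to0}4\eps F(0)\le L^2$.
\end{lemma}

\begin{proof}
This is a variant of the block approximation of~\cite{CDPS}. Fix $\eta>0$ and a finitely supported measure $m'=\sum_z\pi_z\delta_z$, with $\pi_z>0$ and $W_2(m',\bar\mu)\le\eta$. Write an optimal plan from $\mu_i^0$ to $m'$ as $\sum_z\pi_z\,\mu_i^z\otimes\delta_z$, and let $\gamma=\sum_z\pi_z\otimes_i\mu_i^z\in\Pi(\bmu^0)$. Since $\mu_i^z\le\mu_i^0/\pi_z$, the entropy $H(\gamma|\otimes_i\mu_i^0)$ is finite. It does not depend on $\eps$.

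If $4\pi\eps\le1$, then $p_\eps(x)\ge e^{-\dist(x,0)^2/(4\eps)}$. Restricting the integral in \eqref{eq:cost} to the ball of radius $\eta$ around any point $z$ gives
\[
c_\eps(x)\le\frac1{4\eps}\sum_i(\dist(x_i,z)+\eta)^2+C_\eta .
\]
Using $\gamma$ as a competitor, we get $\limsup4\eps F(0)\le\sum_i(W_2(\mu_i^0,\bar\mu)+2\eta)^2$. Let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:layer}
For $t\ge\eps$,
\begin{equation}\label{eq:decay}
tF(t)\le C\Big(\frac\eps t+\sqrt{\sigma t}\Big).
\end{equation}
Moreover, with an error $o(1)$ that tends to $0$ with $\eps$ uniformly in $t\ge0$,
\begin{equation}\label{eq:length}
\bW(\bmu^0,\bmu^t)\le L+C(\sigma t)^{1/4}+o(1).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $t\ge\eps/2$, so that $\eps\le\sqrt{2\sigma t}$. Integrate \eqref{eq:key} over $[t/2,t]$. Since $F$ is nonnegative and nonincreasing, \eqref{eq:EDI} and \eqref{eq:intD} give
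\[
tF(t)\le2\eps F(t/2)+C\sqrt{\sigma t}.
\]
As $\eps F\le C$ by Lem.~\ref{lem:initial}, we first get $tF(t)\le C(1+\sqrt{\sigma t})$. For $t\ge\eps$, we insert this bound for $F(t/2)$ in the same inequality and obtain \eqref{eq:decay}.

\emph{Step 2.} Write \eqref{eq:key} as $F\le\eps(\Kk+r)$, with $r=\Dd+C\eps^{-1}\sqrt{\sigma\Dd}$. As long as $F>0$,
\[
-2\dd t\sqrt{\eps F}=\frac{\sqrt\eps\,\Kk}{\sqrt F}\ge\frac{\Kk}{\sqrt{\Kk+r}}\ge\sqrt\Kk-\sqrt r .
\]
If $F$ reaches $0$, then $\Kk=0$ afterwards. Let $t_\eps=\eps^{3/4}$. By \eqref{eq:intD} and H\"older's inequality,
\[
\int_0^{t_\eps}\sqrt r\d t\le C\big(t_\eps^{1/2}+\eps^{-1/2}t_\eps^{3/4}\big)\le C'\eps^{1/16}.
\]
Hence $\int_0^{t_\eps}\sqrt\Kk\d t\le2\sqrt{\eps F(0)}+o(1)\le L+o(1)$.

\emph{Step 3.} For $t'\ge t_\eps$, the Cauchy--Schwarz inequality and \eqref{eq:decay} give
\[
\int_{t'}^{2t'}\sqrt\Kk\d t\le\sqrt{t'F(t')}\le C\big((\eps/t')^{1/2}+(\sigma t')^{1/4}\big).
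\]
The sum of these bounds over $t'=2^kt_\eps\le t$, $k\ge0$, is at most $C(\eps^{1/8}+(\sigma t)^{1/4})$. With Step~2 and \eqref{eq:EDI}, this proves \eqref{eq:length}.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:limit}}\label{sec:proof2}

All quantities are now evaluated at $t=\tau/\sigma$ and $s=\eps r$, with $r\in[0,1]$. Set $\lambda_\eps=\eps/\sigma$. By Lem.~\ref{lem:unique} below, it is enough to prove that every sequence $\eps\to0$ has a subsequence along which the stated convergence holds, towards some weak solution starting from $\bar\mu$.

\emph{Step 1: compactness.} Fix $\tau_0>0$. For small $\eps$, \eqref{eq:decay} gives
\begin{equation}\label{eq:slow}
F(\tau/\sigma)\le C_{\tau_0}\,\sigma\,\tau^{-1/2}\qquad\text{for }\tau\ge\tau_0 .
\end{equation}
By \eqref{eq:EDI}, for $\tau_0\le\tau\le\tau'$,
\[
\bW(\bmu^{\tau/\sigma},\bmu^{\tau'/\sigma})^2\le\frac{\tau'-\tau}\sigma F(\tau/\sigma)\le C'_{\tau_0}(\tau'-\tau).
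\]
Along a subsequence, $\bmu^{\tau/\sigma}$ therefore converges locally uniformly on $(0,\infty)$. By \eqref{eq:byF} and \eqref{eq:slow}, all the measures $\mu_i$, $\rho_i$ and $m$ have the same limit $\rho(\tau)$, uniformly in $r$. The same bounds give $W_2(\mu_i,1)^2\le C\tau^{-1/2}$ for $\tau\ge1$. So $\rho(\tau)\to1$ as $\tau\to\infty$, and the convergence is uniform on $[\tau_0,\infty)$.

\emph{Step 2: the initial value.} Passing to the limit in \eqref{eq:length} gives
\[
\sum_iW_2(\mu_i^0,\rho(\tau))^2\le(L+C\tau^{1/4})^2 .
\]
Every limit point of $\rho(\tau)$ as $\tau\to0$ is thus a minimizer in \eqref{eq:bary}. Hence $\rho$ extends continuously by $\rho(0)=\bar\mu$.

\emph{Step 3: the remainders.} In the new variables, \eqref{eq:idPDE} reads
\begin{equation}\label{eq:rescaled}
\partial_\tau\sum_i\mu_i=(1-\lambda_\eps)\Delta m-\lambda_\eps\sum_i\int_0^1\nabla^2:\big(2\alpha_i\theta_i\Sigma(\rho_i)+R_i\big)\d r .
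\end{equation}
We have $\int_0^\infty\Dd\d\tau\le C\sigma$ by \eqref{eq:intD}, and $\int_{\tau_0}^\infty\Kk\d\tau\le\sigma F(\tau_0/\sigma)\le C_{\tau_0}\sigma$. So \eqref{eq:byD} gives
\begin{equation}\label{eq:apriori}
\lambda_\eps\int_0^\infty\!\!\int_0^1I_2(\rho_i)\d r\d\tau\le C,\qquad\lambda_\eps\int_{\tau_0}^\infty\!\!\int_0^1K_i\d r\d\tau\le C_{\tau_0}\,\eps .
\end{equation}
Let $\zeta$ be a test function supported in $(\tau_0,\tau_1)\times\TT$, and let $Q=(\tau_0,\tau_1)\times(0,1)$. By \eqref{eq:II2} and \eqref{eq:apriori},
\begin{equation}\label{eq:apriori2}
\lambda_\eps\int_QI(\rho_i)\d r\d\tau\le C_{\tau_1}\sqrt{\lambda_\eps}.
\end{equation}
Integrating the terms $\nabla(\rho_iv_i)$ and $\nabla^2\rho_i$ by parts, we find
\[
\Big|\int R_i:\nabla^2\zeta\Big|\le C_\zeta\Big(\sqrt{K_i}+\sqrt{K_iI(\rho_i)}+K_i\Big),\qquad
\Big|\int\Sigma(\rho_i):\nabla^2\zeta\Big|\le C_\zeta\big(1+I(\rho_i)\big).
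\]
By \eqref{eq:apriori} and \eqref{eq:apriori2}, the terms $R_i$ contribute $O(\sqrt\eps)$ to \eqref{eq:rescaled} tested against $\zeta$. The terms $\Sigma(\rho_i)$ contribute $O(\sqrt{\lambda_\eps})$. If $\lambda=0$, the limit equation is therefore $N\partial_\tau\rho=\Delta\rho$, and the proof is complete.

\emph{Step 4: the fourth-order term.} Assume now that $\lambda>0$. We use the known bound $\|\nabla^2\sqrt{\rho_i}\|_{L^2}^2\le CI_2(\rho_i)$~\cite{GST,JM}. It follows from $\nabla^2\sqrt{\rho_i}=\sqrt{\rho_i}\,(\frac12\nabla\ell_i+\frac14\ell_i\otimes\ell_i)$ and
\[
\int\rho_i|\ell_i|^4=-\int\rho_i\nabla\cdot(|\ell_i|^2\ell_i)\le C\Big(I_2(\rho_i)\int\rho_i|\ell_i|^4\Big)^{1/2}.
\]
By \eqref{eq:apriori}, $\sqrt{\rho_i}$ is then bounded in $L^2((0,T)\times(0,1);H^2)$ for every $T$.

Since $\sigma\le C\eps$, \eqref{eq:byF} and \eqref{eq:slow} give
\begin{equation}\label{eq:fisher}
\int_0^1I(\rho_i)\d r\le C_{\tau_0}\qquad\text{for }\tau\ge\tau_0 .
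\end{equation}
Fix $\tau\ge\tau_0$ and $n>0$. By Step~1 and (C1), $\|\rho_i-\rho(\tau)\|_{L^1}\to0$ uniformly on the set of $r$ where $I(\rho_i)\le n$. The complement of this set has measure at most $C_{\tau_0}/n$. Hence $\int_0^1\|\rho_i-\rho(\tau)\|_{L^1}\d r\to0$, and by dominated convergence $\sqrt{\rho_i}\to\sqrt\rho$ in $L^2((0,T)\times(0,1);L^2)$.

It follows that $\sqrt\rho\in L^2((0,T);H^2)$. By interpolation, $\sqrt{\rho_i}\to\sqrt\rho$ in $L^2(Q;H^1)$. Thus $\int_0^1\Sigma(\rho_i)\d r\to\Sigma(\rho)$ in the sense of distributions, and \eqref{eq:rescaled} converges to $N$ times \eqref{eq:QDD}.

\emph{Step 5: convergence in $L^1$.} Still with $\lambda>0$, let $\tau_\eps\ge\tau_0$ converge to some $\tau\in[\tau_0,\infty]$, and set $\rho(\infty)=1$. At time $\tau_\eps$, \eqref{eq:fisher} provides a value of $r$ for which $I(\rho_i)\le C_{\tau_0}$. For this value, $H(\rho_i)\to H(\rho(\tau))<\infty$ by (C1), while $|H(\mu_i)-H(\rho_i)|\le CF\to0$ by \eqref{eq:byF}. By (C2), $\mu_i^{\tau_\eps/\sigma}\to\rho(\tau)$ in $L^1$. By lower semicontinuity, $I(\rho)\le C_{\tau_0}$ on $[\tau_0,\infty)$, so $\rho(\tau_\eps)\to\rho(\tau)$ in $L^1$ as well. This proves uniform convergence in $L^1$ on $[\tau_0,\infty)$.\qed

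\subsection{Uniqueness for the limit equation}

It remains to prove the lemma used above. Its last step is the monotonicity argument of~\cite{JP,Fischer}. The other steps check that solutions in the sense of Def.~\ref{def:weak} are regular enough for it.

\begin{lemma}\label{lem:unique}
Two weak solutions of \eqref{eq:QDD} with the same initial value coincide.
\end{lemma}

\begin{proof}
The case $\kappa_4=0$ is classical, so we rescale time to have $\kappa_4=1$. Let $\rho=u^2$ be a weak solution. Integrands are understood to be zero where $\rho=0$. On $\{\rho>0\}$, derivatives of $\psi=\log\rho$ are defined by the chain rule, and we set
\[
X=\Delta\psi,\qquad Y=|\nabla\psi|^2,\qquad Z=\nabla^2\psi(\nabla\psi,\nabla\psi).
\]

\emph{Step 1: mollification.} For $0\le q\in W^{2,1}(\TT)$, let
\[
e[q]=q+\frac{|\nabla^2q|^2}q+\frac{|\nabla q|^4}{q^3}.
\]
This is set to $0$ on $\{q=0\}$, where $\nabla q$ and $\nabla^2q$ vanish a.e. It is comparable to $q(1+|\nabla^2\log q|^2+|\nabla\log q|^4)$. The inequality $\int|\nabla u|^4/u^2\le C\int|\nabla^2u|^2$ for $0\le u\in H^2$~\cite{LV} shows that $e[\rho]\in L^1((0,T)\times\TT)$. By convexity and Jensen's inequality,
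\[
e[P_hq]\le P_he[q],\qquad|P_h\Sigma(\rho)|^2\le2\,(P_h\rho)\,P_he[\rho].
\]
If $e[q]$ is integrable, then $P_he[q]\to e[q]$ in $L^1$ and a.e.\ as $h\to0$. In particular, it tends to $0$ a.e.\ on $\{q=0\}$. Generalized dominated convergence gives the following rule.
\begin{itemize}
\item[(M)] Suppose that an integrand depends continuously on $P_hq>0$ and its first two derivatives (and on $P_h\Sigma(\rho)$ when $q=\rho$), and is bounded by $C(P_he[q]+\sqrt{P_he[q]})$. Then it converges in $L^1$ to the same expression without $P_h$.
\end{itemize}

The function $\rho_h=P_h\rho$ is smooth in space and bounded below, and it solves
\begin{equation}\label{eq:mollified}
\partial_\tau\rho_h=\kappa_2\Delta\rho_h-\nabla^2:P_h\Sigma(\rho).
\end{equation}
Hence $|\dd\tau H(\rho_h)|\le C\int e[\rho]$, uniformly in $h$. Also $H(\rho_h(\tau))\to H(\rho(\tau))$ for every $\tau$, and the limit is finite for a.e.\ $\tau$. So $H(\rho(\tau))$ is finite and continuous on $[0,\infty)$. By (C2), $u\in\Cc([0,\infty);L^2)$.

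\emph{Step 2: a weighted inequality.} Let $\beta:\RR\to[\frac12,1]$ be smooth with $|\beta'|+|\beta''|\le\eta$, and let $M>0$ solve $M'=\beta M$. All weights are evaluated at $\psi$. We claim that, if $\eta$ is small enough in terms of $d$, then
\begin{equation}\label{eq:coercive}
\int M|\nabla^2\psi|^2+(M'-M)Z\ \ge\ \frac1{C_d}\int M\big(|\nabla^2\psi|^2+Y^2\big)
\end{equation}
for all smooth $\psi$. For any smooth weight $V$, integration by parts gives
\[
\int VZ=-\frac12\int\big(VXY+V'Y^2\big),\qquad\int V|\nabla^2\psi|^2=\int VX^2+\frac32V'XY+\frac12V''Y^2 .
\]
Use the first identity with $V=M'-M$ and the second with $V=M-W$, where $W$ is to be chosen. The left-hand side of \eqref{eq:coercive} becomes
\[
\int W|\nabla^2\psi|^2+(M-W)X^2+\Big(M'+\frac M2-\frac32W'\Big)XY+\frac12(M'-W'')Y^2 .
\]
Take $W=yM/\beta$, with $y=(1-\frac1d)(2\beta-1)+\frac1{2d}\in[\frac1{2d},1-\frac1{2d}]$. Then $W'=(y+O(\eta))M$ and $W''=(\beta y+O(\eta))M$. Up to an error $O(\eta)M(X^2+Y^2)$, the integrand is $M$ times
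\[
\frac y\beta\Big|\nabla^2\psi-\frac Xd\mathrm{Id}\Big|^2+\Big(1-\frac y\beta+\frac y{\beta d}\Big)X^2+\Big(\beta+\frac12-\frac{3y}2\Big)XY+\frac\beta2(1-y)Y^2 .
\]
The last three terms form a quadratic form in $(X,Y)$. Its last coefficient is positive, and its discriminant is
\[
\frac14(2\beta-1-y)^2-\frac2d\,y(1-y)\le\frac1{16d^2}-\frac1{2d^2}<0 .
\]
It is therefore positive definite, uniformly in $\beta\in[\frac12,1]$. This proves \eqref{eq:coercive}.

\emph{Step 3: the equation for $u$.} Fix $\beta$ as in Step~2, equal to $\frac12$ on $[0,\infty)$ and to $1$ near $-\infty$. Define $M_n$ by $M_n'(\psi)=\beta(\psi+n)M_n(\psi)$ and $M_n(\psi)=\frac14e^{\psi/2}$ for $\psi\ge-n$. Then $M_n\le\frac14e^{\psi/2}$ and $M_n\le C_ne^\psi$. By (M), inequality \eqref{eq:coercive} with $M=M_n$ applies to $\rho(\tau)$ for a.e.\ $\tau$.

Define $\Phi_n$ by $\Phi_n(0)=0$ and $\Phi_n'(q)=\int_q^\infty M_n(\log r)r^{-2}\d r$. Then $\Phi_n(q)\to\sqrt q$, and
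\[
0\le\Phi_n'(q)\le\frac1{2\sqrt q},\qquad q|\Phi_n''(q)|+q^2|\Phi_n'''(q)|\le C_n .
\]
Test \eqref{eq:mollified} with $\zeta\Phi_n'(\rho_h)$, where $\zeta\in\Cc^\infty(\TT)$, and let $h\to0$ using (M). In time-integrated form, we obtain
\begin{equation}\label{eq:renormalized}
\begin{aligned}
\dd\tau\int\zeta\Phi_n(\rho)={}&\int\zeta\big(M_n|\nabla^2\psi|^2+(M_n'-M_n)Z+\kappa_2M_nY\big)\\
&+\int2M_n\nabla^2\psi(\nabla\psi,\nabla\zeta)-\rho\,\Phi_n'(\rho)\big(\nabla^2\psi:\nabla^2\zeta+\kappa_2\nabla\psi\cdot\nabla\zeta\big).
\end{aligned}
\end{equation}
Take $\zeta=1$. Since $0\le\int\Phi_n(\rho)\le1$, \eqref{eq:coercive} and Fatou's lemma give $\int_0^T\!\int u(|\nabla^2\psi|^2+Y^2)\le C$. Thus $e[u]\in L^1((0,T)\times\TT)$.

For general $\zeta$, the integrands in \eqref{eq:renormalized} are bounded by $C_\zeta e[u]$, uniformly in $n$. We can therefore let $n\to\infty$, which replaces $\Phi_n$, $M_n$, $M_n'$ and $\rho\Phi_n'$ by $u$, $u/4$, $u/8$ and $u/2$. If $u$ is smooth and positive, the resulting right-hand side is $\int\frac\zeta{2u}(\kappa_2\Delta\rho-\nabla^2:\Sigma(\rho))$. Since $\nabla^2:\Sigma(u^2)=2(u\Delta^2u-(\Delta u)^2)$, it equals
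\[
\int\zeta\,\frac{|Gu|^2}u-Gu\cdot G\zeta,\qquad\text{where }Gu=(\Delta u,\sqrt{\kappa_2}\,\nabla u).
\]
By (M) with $q=u$, the two expressions agree whenever $e[u]$ is integrable. We have shown that
\begin{equation}\label{eq:root}
\dd\tau\int\zeta u=\int\zeta\,\frac{|Gu|^2}u-Gu\cdot G\zeta,\qquad\frac{|Gu|^2}u\in L^1((0,T)\times\TT).
\end{equation}

\emph{Step 4: monotonicity.} Let $\tilde u^2$ be another weak solution. By \eqref{eq:root},
\[
\dd\tau\int P_hu\,P_h\tilde u=\int\frac{|Gu|^2}uP_{2h}\tilde u+\frac{|G\tilde u|^2}{\tilde u}P_{2h}u-2P_hGu\cdot P_hG\tilde u .
\]
Integrate in time and let $h\to0$, using Fatou's lemma for the first two terms and $L^2$ convergence for the third. The limiting integrand is nonnegative: it is a square where $u\tilde u>0$, and it vanishes a.e.\ elsewhere. So $\int u\tilde u$ is nondecreasing on $[0,\infty)$, and $\|u-\tilde u\|_{L^2}^2=2-2\int u\tilde u$ is nonincreasing.
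\end{proof}

\section{Consequences for gradient flows}\label{sec:appl}

\subsection{Gradient flow of the approximate Fisher information}

Take $N=2$ and $c=c_\eps$, and consider the entropic approximation of the Fisher information (compare \cite{CT} and \cite[Sec.~5.2]{CCF}),
\[
\mathcal I_\eps(\mu)=\frac2\eps\big(E(\mu,\mu)+H(\mu)\big).
\]
Its Wasserstein gradient flow is the McKean--Vlasov equation
\begin{equation}\label{eq:AFI}
\partial_\tau\mu=\frac2\eps\Delta\mu+\frac4\eps\nabla\cdot\big(\mu\nabla S_1(\mu,\mu)\big).
\end{equation}

\begin{corollary}
Let $H(\mu^0)<\infty$. As $\eps\to0$, the solution of \eqref{eq:AFI} starting from $\mu^0$ converges to the weak solution of $\partial_\tau\rho=-2\nabla^2:\Sigma(\rho)$ with $\rho(0)=\mu^0$. The convergence holds in $L^1(\TT)$, uniformly on $[\tau_0,\infty)$ for every $\tau_0>0$.
\end{corollary}

\begin{proof}
Take $\alpha_1=\alpha_2=\frac12$ and $\bmu^0=(\mu^0,\mu^0)$. By symmetry and uniqueness, the two species coincide at all times, and the solution of \eqref{eq:AFI} is $\mu_1^{4\tau/\eps}$. Apply Thm.~\ref{thm:limit}, in which $\lambda=1$, $\kappa_4=\frac12$ and $\bar\mu=\mu^0$.
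\end{proof}

Every DLSS evolution of finite entropy on the torus is thus a limit of laws of diffusion processes with additive noise and smooth mean-field drift.

\subsection{Slowing down near the threshold}

Thm.~\ref{thm:threshold} gives exponential convergence for each fixed cost when $\Theta\le1$. The rate cannot be uniform as the threshold is approached with vanishing regularization.

\begin{corollary}
Let the cost and the diffusivities be as in Thm.~\ref{thm:limit}, and let $\kappa(\eps)$ be a rate for which the second inequality in \eqref{eq:exp} holds for all initial data. Then $\kappa(\eps)=O(\eps+1-\Theta)$ as $\eps\to0$.
\end{corollary}

\begin{proof}
Here $\min F=F(1,\dots,1)=0$ by \eqref{eq:idF}. Start all species from the same smooth density $\mu^0\ne1$. Suppose that $\kappa(\eps)/\sigma\to\infty$ along a subsequence. For each $\tau>0$, \eqref{eq:exp} and \eqref{eq:slow} give
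\[
F(2\tau/\sigma)\le e^{-\kappa(\eps)\tau/\sigma}F(\tau/\sigma)=o(\sigma).
\]
By \eqref{eq:byF}, $\rho(2\tau)=1$ for all $\tau>0$. This contradicts the continuity of $\rho$ at $0$, since $\rho(0)=\mu^0$.
\end{proof}

\end{document}
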